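\documentclass[conference,12pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\Prf{\vspace{1ex}\noindent{\bf Proof: }}
\def\endpf{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for Minority Game Learning in Heterogeneous DTNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chahin, Sidi, El-Azouzi, De Pellegrini and Walrand model relay activation in Delay Tolerant Networks (DTNs) as a Minority Game. Relays have identical contact statistics but may differ in costs and rewards, and only the first one to deliver a message is paid. The main theorem of their paper concerns logit learning with bounded, unbiased payoff observations and Robbins--Monro step sizes. If the expected payoff map is a maximum-norm contraction, then its fixed point is globally asymptotically stable for the mean dynamics and is the almost sure limit of the learning process. The map is a contraction when $\beta n_s r<1$, where $\beta$ is the logit parameter, $n_s$ the number of sources and $r$ the largest reward.

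We give a short, self-contained proof of this result. The contraction comes from counting the active relays in two ways. Stability and almost sure convergence both come from the tangent-line inequality for an even power. No stochastic approximation theorem, martingale convergence theorem or nonsmooth calculus is used.
\end{abstract}

\section{Introduction}

In a Delay Tolerant Network (DTN), messages travel on mobile relays whose owners pay for the service in battery life. Chahin et al.~\cite{source} encourage participation by rewarding the first relay that reaches the destination. Being active is then profitable only when few other relays are active, so the relays play a Minority Game.

A relay sees neither the actions nor the costs of its competitors, and has to learn from its own payoffs. The main result of \cite{source}, stated there in two parts, is that such learning converges. Theorem~1 says that the map $G$ from perceived to expected payoffs is a maximum-norm contraction when $\beta<1/(n_sr)$. Theorem~2 says that, whenever $G$ is such a contraction, its fixed point is globally asymptotically stable for the mean dynamics and the learning process converges to it almost surely. The probabilistic part of the proof is delegated to the dynamical theory of stochastic approximation \cite{benaim}.

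{\noindent\em Contribution of the paper: }
We prove both theorems from first principles, in the model of \cite{source} and with the same threshold and step sizes. The model is recalled below; in particular, payoff observations are bounded and unbiased. The idea is to measure the error by
\[
\phi(x)=\sum_{i,a}(x_{ia}-x^*_{ia})^m
\]
for a large even integer $m$, where $x^*$ is the fixed point. Convexity shows in one line that the drift of $\phi$ is at most $-c\phi$ on a cube containing the trajectory. This settles the mean dynamics. For the random process $x^k$, with step sizes $\gamma_k$, the same inequality shows that $\sum_k\gamma_k\phi(x^k)$ has finite expectation. The increments of $\phi(x^k)^2$ are then absolutely summable, and convergence follows.

\begin{remark}
Beyond calculus and local existence and uniqueness for differential equations, we use only Banach's fixed point theorem and the interchange of an expectation with a sum of nonnegative terms. We never compare the process with the mean dynamics, and we introduce no auxiliary process.
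\end{remark}

\noindent\textbf{Background on learning with a maximum-norm contraction:}

{\em The ODE method.} The learning rule and Theorem~\ref{thm:converge} go back to Cominetti, Melo and Sorin \cite{cms}; Bravo \cite{bravo} treats a variant. This line of proof, which \cite{source} follows, differentiates the nonsmooth function $\|x-x^*\|_\infty$ along the mean dynamics. It passes to the process through a martingale estimate on the noise and Bena\"im's theorem that limit sets are internally chain transitive \cite{benaim}. The general contraction criterion \cite[Prop.~5]{cms} deteriorates with the number of players, and does not give the threshold $1/(n_sr)$.

{\em Direct arguments.} For asynchronous iterations, Tsitsiklis \cite{tsitsiklis} proves that auxiliary noise recursions converge and then runs an induction over shrinking boxes. The elementary treatment of Q-learning by Regehr and Ayoub \cite{regehr} builds an auxiliary decision process and invokes the Robbins--Monro theorem.

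{\em Smooth Lyapunov functions.} Borkar and Soumyanath \cite{borkar} use $p$-norms for contractive dynamics. Chen et al.~\cite{moreau} smooth the norm by a Moreau envelope and estimate the drift directly on the iterates. Such estimates are usually turned into almost sure convergence by the Robbins--Siegmund theorem \cite{rs}. Closest to our argument is the work of Lee and Na \cite{lee}, who already use a sum of high even powers for a maximum-norm contraction. Their update rates are constant and are cancelled by weights in the sum, and they obtain almost sure convergence by the ODE method. Here the rates depend on the state, and we absorb them into the choice of $m$.

Two further ingredients are classical. The counting identity in Theorem~\ref{thm:contract} is the one underlying the Stein--Chen method \cite{chen}. The last step of Theorem~\ref{thm:converge} is a fact about real sequences known from gradient methods \cite{alber}, which we prove in one line by squaring.

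Sec.~\ref{sec:model} recalls the game. Sec.~\ref{sec:algo} describes the algorithm and contains all the proofs. Sec.~\ref{sec:discuss} examines the hypotheses, and Sec.~\ref{sec:concl} concludes.

\section{Network Model}\label{sec:model}

This section collects what we need from \cite{source}.

\subsection{Reward mechanism}

There are $n_s$ sources and $N$ relays, with i.i.d.\ inter-contact times of arbitrary distribution. Messages expire after time $\tau$. Relay $i$ spends $g_i\tau$ to stay active during that time, and earns $r_i>0$ for each message that it delivers first. Simultaneous deliveries, if any, are ordered at random. We put $r=\max_i r_i$.

Suppose that $\ell\ge1$ relays are active, and let $P(\ell)$ be the probability that a given one of them is paid for a given message. This is $P_{succ}(T,\ell)$ in \cite{source}, and Assumption~A of that paper says that it decreases with $\ell$. Exactly one relay is paid for each delivered message. By symmetry, $\ell P(\ell)$ is therefore the delivery probability, which equals $1-Q_\tau^{\,\ell}$ when each relay fails with probability $Q_\tau$ \cite[Eq.~(2)]{source}. We retain only the consequences
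\begin{equation}\label{eq:model}
P(\ell+1)\le P(\ell),\qquad \ell P(\ell)\le(\ell+1)P(\ell+1)\le1\qquad(1\le\ell<N).
\end{equation}

\subsection{Network Game}

Each relay picks an action in $A=\{T,S\}$: transmit or stay silent. When $K$ other relays are active, the utility of $T$ for relay $i$ is
\begin{equation}\label{eq:utility}
n_sr_iP(K+1)-g_i\tau .
\end{equation}
The utility of $S$ is either a constant or the negative of \eqref{eq:utility}. The first case covers the heterogeneous games and the fixed regret scenario of \cite{source}. The second is the zero-sum scenario, in the form used for mixed strategies in \cite[Props.~2 and~3]{source}.

\section{Distributed Reinforcement Learning Algorithm}\label{sec:algo}

The state is a vector $x=(x_{ia})\in\mathbb{R}^{2N}$, where $x_{ia}$ is the payoff that relay $i$ currently attributes to action $a$. In state $x$ the relays act independently, according to the logit rule with parameter $\beta>0$:
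\begin{equation}\label{eq:logit}
\sigma_{ia}(x)=\frac{e^{\beta x_{ia}}}{e^{\beta x_{iT}}+e^{\beta x_{iS}}}.
\end{equation}
Let $G_{ia}(x)$ be the expected utility of action $a$ for relay $i$ when the others follow \eqref{eq:logit}.

The process starts from any fixed state $x^1$. In round $k$, relay $i$ draws an action $a_i^k$ from $\sigma_i(x^k)$, observes a payoff $\tilde u_i^k$, and sets
\begin{equation}\label{eq:learn}
x_{ia}^{k+1}=x_{ia}^k+\gamma_k\,\mathbf{1}\{a_i^k=a\}\,(\tilde u_i^k-x_{ia}^k),\qquad a\in A.
\end{equation}
The step sizes are deterministic and satisfy
\begin{equation}\label{eq:steps}
0<\gamma_k\le1,\qquad \sum_k\gamma_k=\infty,\qquad \sum_k\gamma_k^2<\infty .
\end{equation}
Observations are bounded and unbiased. That is, if $\mathcal{F}_k$ denotes the history before round $k$, then for some constant $\bar u$,
\begin{equation}\label{eq:obs}
|\tilde u_i^k|\le\bar u,\qquad \E[\tilde u_i^k\mid\mathcal{F}_k,\ a_i^k=a]=G_{ia}(x^k).
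\end{equation}
This holds whether a relay records its utility in the round or the credits it actually earned net of energy. The game is finite, so we may take $\bar u$ to bound every $|G_{ia}|$ as well.

Conditioning on $a_i^k$ in \eqref{eq:learn} gives
\begin{equation}\label{eq:mean}
\E[x^{k+1}-x^k\mid\mathcal{F}_k]=\gamma_kF(x^k),\qquad
F_{ia}(x):=\sigma_{ia}(x)\big(G_{ia}(x)-x_{ia}\big).
\end{equation}
The field $F$ is smooth. We call $\dot x=F(x)$ the {\em mean dynamics}; it is the adaptive dynamics of \cite{source}.

\subsection{Convergence of the Learning Process}

The two theorems below carry the same numbers as in \cite{source}.

\begin{thm}\label{thm:contract}
In the game of Sec.~\ref{sec:model} with the logit rule \eqref{eq:logit},
\[
\|G(x)-G(y)\|_\infty\le\beta n_sr\,\|x-y\|_\infty\qquad\text{for all }x,y\in\mathbb{R}^{2N}.
\]
In particular, $G$ is a maximum-norm contraction when $\beta<1/(n_sr)$.
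\end{thm}

\Prf
Put $\delta(0)=0$ and $\delta(\ell)=P(\ell)-P(\ell+1)\ge0$ for $1\le\ell<N$. For these $\ell$, \eqref{eq:model} gives
\begin{equation}\label{eq:half}
\ell\,\delta(\ell)\le(\ell+1)P(\ell+1)-\ell P(\ell+1)=P(\ell+1)\le\tfrac12 .
\end{equation}

Fix $i$. For $j\ne i$, let $B_j$ be the indicator that relay $j$ is active, and let $p_j=\sigma_{jT}(x)$ be its mean. Set $K=\sum_{j\ne i}B_j$ and $h(x)=\E P(K+1)$. By independence, $h$ is affine in $p_j$, with slope
\[
\E[P(K+1)\mid B_j=1]-\E[P(K+1)\mid B_j=0]=-\E[\delta(K)\mid B_j=1].
\]
The derivatives of $p_j$ in $x_{jT}$ and $x_{jS}$ are $\pm\beta p_j(1-p_j)$. Dropping the factor $1-p_j$ and using \eqref{eq:half}, we get
\begin{equation}\label{eq:grad}
\begin{split}
\|\nabla h(x)\|_1&=2\beta\sum_{j\ne i}p_j(1-p_j)\,\E[\delta(K)\mid B_j=1]\\
&\le2\beta\sum_{j\ne i}\E[B_j\,\delta(K)]=2\beta\,\E[K\delta(K)]\le\beta .
\end{split}
\end{equation}
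Hence $h$ is $\beta$-Lipschitz in the maximum norm. Up to an additive constant, each of $G_{iT}$ and $G_{iS}$ equals $0$ or $\pm n_sr_ih$, and the claim follows.
\endpf

\medskip
The second theorem does not depend on the form of the utilities or on the size of $\beta$.

\begin{thm}\label{thm:converge}
Suppose that $G$ is a maximum-norm contraction, and let $x^*$ be its unique fixed point.
\begin{itemize}
\item[(i)] For the mean dynamics, $x^*$ is globally asymptotically stable, and it attracts every bounded set uniformly.
\item[(ii)] Under \eqref{eq:steps} and \eqref{eq:obs}, the process \eqref{eq:learn} converges to $x^*$ almost surely from every initial state.
\end{itemize}
\end{thm}

\Prf
Take any $M>\bar u$ such that the initial state is interior to the cube $X=[-M,M]^{2N}$. The point $x^*=G(x^*)$ is interior to $X$ too. The process stays in $X$, since each update averages a coordinate with a payoff. A solution of the mean dynamics also stays in $X$, and so exists for all $t\ge0$, because $F_{ia}<0$ when $x_{ia}=M$ and $F_{ia}>0$ when $x_{ia}=-M$.

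Let $\xi<1$ be the contraction constant, and let $s>0$ be the least value of any $\sigma_{ia}$ on $X$. Choose an even $m\ge2$ such that $c:=s-N\xi^m>0$, and set
\[
\phi(x)=\sum_{i,a}(x_{ia}-x^*_{ia})^m .
\]
For $x\in X$ write $u=x-x^*$ and $v=G(x)-x^*$, so that $v_{ia}^m\le\xi^m\|u\|_\infty^m\le\xi^m\phi(x)$. The graph of $z\mapsto z^m$ lies above its tangents, and $\sum_{i,a}\sigma_{ia}=N$. Therefore
\begin{equation}\label{eq:drift}
\begin{split}
\nabla\phi(x)\cdot F(x)&=\sum_{i,a}\sigma_{ia}\,m\,u_{ia}^{m-1}(v_{ia}-u_{ia})
\le\sum_{i,a}\sigma_{ia}\,(v_{ia}^m-u_{ia}^m)\\
&\le(N\xi^m-s)\,\phi(x)=-c\,\phi(x).
\end{split}
\end{equation}

(i) By \eqref{eq:drift}, $\phi(x(t))\le e^{-ct}\phi(x(0))$, that is,
\[
\|x(t)-x^*\|_m\le e^{-ct/m}\,\|x(0)-x^*\|_m .
\]
The same $m$ and $c$ serve for all initial states interior to $X$, and $M$ can be arbitrarily large. This proves (i).

(ii) Write $\phi_k=\phi(x^k)$. We have $\|x^{k+1}-x^k\|_\infty\le2M\gamma_k$, and the first and second derivatives of $\phi$ are bounded on $X$. By Taylor's formula there is a deterministic constant $C$ such that
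\begin{equation}\label{eq:taylor}
|\phi_{k+1}-\phi_k|\le C\gamma_k,\qquad
\phi_{k+1}\le\phi_k+\nabla\phi(x^k)\cdot(x^{k+1}-x^k)+C\gamma_k^2 .
\end{equation}
Take expectations in the second inequality. By \eqref{eq:mean} and \eqref{eq:drift},
\[
c\,\gamma_k\,\E\phi_k\le\E\phi_k-\E\phi_{k+1}+C\gamma_k^2 .
\]
Summing over $k$ gives $c\,\E\sum_k\gamma_k\phi_k\le\phi_1+C\sum_k\gamma_k^2<\infty$. Thus $\sum_k\gamma_k\phi_k<\infty$ almost surely. On this event, the first inequality in \eqref{eq:taylor} yields
\[
\sum_k|\phi_{k+1}^2-\phi_k^2|\le\sum_kC\gamma_k\,(2\phi_k+C\gamma_k)<\infty .
\]
So $\phi_k^2$ converges, and hence so does $\phi_k\ge0$. The limit is $0$, because $\sum_k\gamma_k\phi_k<\infty$ while $\sum_k\gamma_k=\infty$. Therefore $x^k\to x^*$.
\endpf

\subsection{Approximate Nash Equilibrium}

For completeness we also recover the description of the limit given in \cite{source}, by the standard entropy bound for logit choice.

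\begin{proposition}
If $G(x^*)=x^*$, then the fully mixed profile $\sigma^*=\sigma(x^*)$ is an $\epsilon$-approximate Nash equilibrium, with
\[
\epsilon=\max_i\Big\{-\frac1\beta\sum_{a\in A}\sigma^*_{ia}\ln\sigma^*_{ia}\Big\}.
\]
\end{proposition}

\Prf
Let $Z_i=\sum_ae^{\beta x^*_{ia}}$. Against $\sigma^*$, action $a$ earns relay $i$ the amount
\[
G_{ia}(x^*)=x^*_{ia}=\frac{\ln Z_i+\ln\sigma^*_{ia}}{\beta}.
\]
So no deviation earns more than $(\ln Z_i)/\beta$, whereas $\sigma_i^*$ earns at least $(\ln Z_i)/\beta-\epsilon$.
\endpf

\medskip
The value of $\epsilon$ in \cite{source} is this one plus $1/\beta$, so the statement made there follows.

\section{Discussion of Assumptions and Limitations}\label{sec:discuss}

{\noindent\bf Heterogeneity}: The computation behind Theorem~1 in \cite{source} is written with one activation probability common to all relays. Estimate \eqref{eq:grad} holds for arbitrary probabilities $p_j$. This is the form needed for Theorem~\ref{thm:converge}, since even identical relays acquire different perceptions as they learn.

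{\noindent\bf Reward rule}: Theorem~\ref{thm:contract} uses the first-delivery rule, through \eqref{eq:model}, as well as Assumption~A. That assumption alone would not suffice. Take $N=8$, with $P(\ell)=1$ for $\ell\le4$ and $P(\ell)=0$ otherwise. The first line of \eqref{eq:grad} gives
\[
\|\nabla h(0)\|_1=2\beta\cdot7\cdot\frac14\binom63 2^{-6}=\frac{35}{32}\,\beta .
\]
Then $G$ is not a contraction when $32/35<\beta n_sr<1$, even if $P$ is perturbed slightly to make it strictly decreasing. This $P$ lies outside the model, since it pays up to four relays for one message.

{\noindent\bf Decision rule}: The proof of Theorem~\ref{thm:converge} applies unchanged to any finite game and any locally Lipschitz decision rule that gives every action positive probability, provided that $G$ is a maximum-norm contraction.

{\noindent\bf Scope}: Like the theorems of \cite{source}, ours say nothing about values of $\beta$ for which $G$ fails to be a contraction. We have not tried to optimize $m$ or $c$, and we claim no rate for the random process.

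\section{Conclusion}\label{sec:concl}

The convergence theorem of Chahin et al.\ reduces to two elementary inequalities. The bound $\ell\,(P(\ell)-P(\ell+1))\le1/2$ follows from the reward rule and gives a contraction for $\beta<1/(n_sr)$, whatever the number of relays. Given a contraction, the tangent-line inequality for an even power yields both the stability of the mean dynamics and the almost sure convergence of the learning process.

\end{document}
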